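\documentclass[letterpaper,11pt,oneside,onecolumn]{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{enumerate}
\usepackage[colorlinks]{hyperref}

\newcommand{\NP}{\mathcal{NP}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{question}[theorem]{Question}

\title{Three-dimensional Stable Matching with\\ Coarse Cyclic Preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Knuth's three-dimensional stable matching problem with cyclic preferences always has a solution when each group has at most five agents, and may have none when each group has seven or more. We ask whether existence can be restored for groups of every size when agents react only to coarse differences between partners. A greedy argument gives a stable matching if the agents of two groups merely approve or disapprove of their partners. We show that two minimal extensions of this statement are false. A stable matching need not exist, and deciding existence is $\NP$-complete, when one group approves or disapproves and the other two rank strictly. The same holds when every agent has at most three indifference classes. As a consequence, for utilities in $[0,1]$, a matching in which no triple gains more than $\eps$ per member is guaranteed to exist if and only if $\eps\geq 1/2$. For strict rankings of length $n$, every matching may be blocked by three agents who each gain at least $n/8-O(1)$ places, which is optimal up to a constant factor.
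\end{abstract}

\section{Introduction}

Gale and Shapley~\cite{Gale} proved that two groups of agents can always be paired so that no two agents would both rather be with each other. Knuth~\cite{Knuth} asked whether this theory extends to three groups. The best known candidate for such an extension is the \emph{three-dimensional stable matching problem with cyclic preferences} (c3DSM).

An instance of (c3DSM) consists of three disjoint sets $A$, $B$ and $C$ of the same size $n$, whose members are called men, women and dogs. Every man ranks all women, every woman ranks all dogs, and every dog ranks all men. We allow ties, so a ranking is an ordered partition of the next group into indifference \emph{classes}. A ranking is \emph{strict} if all its classes are singletons.

A \emph{matching} $M$ is a partition of the agents into triples $(a,b,c)\in A\times B\times C$. In such a triple the \emph{partners} of the three agents are $M(a)=b$, $M(b)=c$ and $M(c)=a$. We identify a triple with its cyclic shifts. A triple $(a,b,c)$ \emph{blocks} $M$ if $a$ prefers $b$ to $M(a)$, $b$ prefers $c$ to $M(b)$, and $c$ prefers $a$ to $M(c)$. Here and below, ``prefers'' means ``strictly prefers''. A matching that no triple blocks is \emph{stable}.

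It was conjectured for a long time that every instance has a stable matching. This is now known to be false, but the known counterexamples rely on agents who distinguish among many levels of partners. Coarser rankings produce fewer blocking triples. So does a cost of switching, which stops agents from acting on small improvements. This leads to the following question.

\begin{question}\label{q:main}
How coarse must the preferences be for a stable matching to exist for every $n$?
\end{question}

The coarsest nontrivial ranking has two classes. We say that an agent with such a ranking \emph{approves} the members of its first class. A particularly tempting case of Question~\ref{q:main} is the one in which men and women rank arbitrarily, while dogs only approve. If every dog approves at most one man, then a stable matching exists by the theorem of Gale and Shapley (Remark~\ref{rem:gs}). Existence for arbitrary approval sets would thus be a three-sided form of their theorem.

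\subsection{Previous Work}

The problem (c3DSM) first appeared in the paper of Ng and Hirschberg~\cite{Ng}, where it is attributed to Knuth. Existence was proved for $n\leq 3$ by Boros, Gurvich, Jaslar and Krasner~\cite{Boros}, for $n=4$ by Eriksson, Sj\"ostrand and Strimling~\cite{Eriksson}, and for $n=5$ by Pashkovich and Poirrier~\cite{Pashkovich}, who used a SAT solver.

Bir\'o and McDermid~\cite{Biro} obtained a counterexample and $\NP$-completeness for the variant with unacceptable partners. Lam and Plaxton~\cite{Lam} transferred both results to complete strict rankings, with a counterexample of size $90$. Lerner~\cite{Lerner} reduced the size to $20$. Atashbar~\cite{Atashbar} recently reported a computer-verified counterexample of size $7$ and extended it to all larger sizes, which leaves only $n=6$ open. Lerner's construction prescribes at most five entries of each ranking, and so it also gives a counterexample with at most six classes per agent. This is the closest result on Question~\ref{q:main} that we know of.

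Ties in the cyclic model were studied by Huang~\cite{Huang}, who proved hardness for more demanding notions of stability. Two-valued preferences were studied by McKay and Manlove~\cite{McKay} in a three-dimensional roommates model with additive utilities. For the classical roommates problem, a relaxation of stability based on the strength of blocking pairs is considered in~\cite{tstable}.

\subsection{Our Results}

We start from an elementary positive statement, which may well be folklore.

\begin{theorem}\label{thm:two}
If in two of the three groups every agent has at most two classes, then a stable matching exists and can be found in polynomial time.
\end{theorem}

Our two main theorems show that neither the number of groups nor the number of classes in this statement can be improved. The first rules out the three-sided form of the Gale--Shapley theorem suggested above.

\begin{theorem}\label{thm:approval}
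There is an instance of (c3DSM) with no stable matching in which men and women have strict rankings and every dog has at most two classes. For instances of this kind, deciding whether a stable matching exists is $\NP$-complete.
\end{theorem}

\begin{theorem}\label{thm:three}
There is an instance of (c3DSM) with $n=43$ and no stable matching in which every agent has at most three classes. For instances with at most three classes per agent, deciding whether a stable matching exists is $\NP$-complete.
\end{theorem}

Theorem~\ref{thm:three} determines exactly which cost of switching restores existence. Suppose that every agent has a utility in $[0,1]$ for each member of the next group. For $\eps\geq0$, a matching is \emph{$\eps$-stable} if there is no triple in which all three agents gain more than $\eps$.

\begin{theorem}\label{thm:utility}
For utilities in $[0,1]$, a $1/2$-stable matching always exists and can be found in polynomial time. For every $0\leq\eps<1/2$ there are instances with no $\eps$-stable matching, and it is $\NP$-hard to distinguish them from instances that have a stable matching.
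\end{theorem}

It also gives the order of magnitude by which the original conjecture fails, when gains are measured in places on a strict ranking.

\begin{theorem}\label{thm:rank}
Every instance with strict rankings has a matching such that in each triple some agent gains fewer than $n/2$ places. For every $n\geq 51$ there is an instance with strict rankings in which every matching is blocked by a triple whose members each gain at least $\lfloor (n-43)/8\rfloor$ places.
\end{theorem}

None of the proofs uses a computer.

\section{Our Approach}\label{sect:approach}

We first dispose of the positive statements.

\begin{proof}[Proof of Theorem~\ref{thm:two}]
By cyclic symmetry, let women and dogs have at most two classes. Process the men in any order. The current man $a$ considers all pairs $(b,c)$ of unused agents such that $b$ approves $c$ and $c$ approves $a$. If there are any, he forms a triple with a pair whose woman is best for him. At the end, group the unused agents arbitrarily.

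Suppose that $(a,b,c)$ blocks the result. Then $b$ approves $c$, $c$ approves $a$, and neither $b$ nor $c$ has an approved partner. Hence the pair $(b,c)$ was available to $a$, and his partner is at least as good as $b$, a contradiction.
\end{proof}

\begin{remark}\label{rem:gs}
If every dog either is completely indifferent or has two classes and approves exactly one man, then a stable matching exists.
\end{remark}
\begin{proof}
Let $A'$ be the set of men approved by some dog with two classes. Let each woman compare two men of $A'$ by comparing her favorite such dogs approving them. Break ties and take a two-sided stable matching of $A'$ and $B$~\cite{Gale}, which covers $A'$. Give each couple the woman's favorite dog approving the man, and group the other agents arbitrarily. A blocking triple $(a,b,c)$ would yield a blocking pair $(a,b)$.
\end{proof}

We describe our instances by \emph{lists}. The list of an agent is a sequence of disjoint sets, best first, each of which is a class. Empty sets are allowed, and we omit the braces around singletons. All \emph{unlisted} members of the next group form one further, last class. Every member of a blocking triple therefore lists the next member. To make the groups equal in size we add \emph{padding agents}, who have empty lists and are listed by nobody. Our arguments are valid for any number of padding agents.

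Unlisted partners are undesirable but not forbidden, and this is the main difficulty. To forbid them we adapt the pigeonhole argument of Lam and Plaxton~\cite{Lam}. Their gadget uses successive positions in a strict ranking. We use sets of increasing size, so that only one extra class is needed.

Let $G=L_0$ be a set of agents from one group. To \emph{guard} $G$, add four sets $L_1,\dots,L_4$ of new agents, where $|L_j|=|G|+j$ and $L_j$ lies in the group that ranks $L_{j-1}$. Give their members the lists
\[
L_1:\ (G),\qquad L_2:\ (L_1,\,L_4),\qquad L_3:\ (L_2),\qquad L_4:\ (L_3),
\]
and append the class $L_2$ to the list of every agent of $G$.

\begin{lemma}\label{lem:guard}
Let $(u,v,w)$ be a triple of a stable matching $M$, with $v\in G$ and $u\notin L_1\cup L_4$. Then $w$ was on the list of $v$ before $G$ was guarded.
\end{lemma}
\begin{proof}
Let $j\in\{0,2\}$. Since $|L_{j+1}|>|L_j|$, some $q\in L_{j+1}$ has $M(q)\notin L_j$. Likewise, some $p\in L_{j+2}$ has $M(p)\notin L_{j+1}$. If an agent $x\in L_j$ had an unlisted partner, then $(x,p,q)$ would block $M$. Thus all agents of $G\cup L_2$ have listed partners. In particular $v$ lists $w$. Moreover $w\notin L_2$, because the agents of $L_2$ do not list $u=M(w)$.
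\end{proof}

With three classes we can guard agents in every group, and this leads quickly to Theorem~\ref{thm:three} in Section~\ref{sect:three}. A dog with two classes has no room for a guard. A woman can then take such a dog whether or not it approves her man. Most of Section~\ref{sect:approval} is devoted to preventing this.

\section{Three Classes}\label{sect:three}

Index the groups by $\mathbb{Z}_3$ so that group $i$ ranks group $i+1$. Call a digraph $\Gamma$ \emph{admissible} if it has no directed cycle of length three and its vertices have labels $h(v)\in\mathbb{Z}_3$ with $h(u)=h(v)-1$ for every arc $(v,u)$. Call a set $F$ of vertex-disjoint arcs \emph{good} if, for every arc $(v,u)$ of $\Gamma$,
\[
\text{$v$ is the tail of an arc of $F$}\quad\text{or}\quad\text{$u$ is covered by $F$.}
\]

For an admissible $\Gamma$ we define an instance $I(\Gamma)$. Every vertex $v$ is an agent of group $h(v)$. For every arc $(v,u)$ there are two \emph{arc agents} in group $h(v)+1$, both with the list $(u)$. The list of a vertex $v$ is $(Q_v,\,N_v)$, where $Q_v$ consists of the arc agents of all arcs leaving $v$, and $N_v$ is the set of in-neighbors of $v$. Finally, in each of the three groups we guard the set of arc agents. Every agent of $I(\Gamma)$ has at most three classes.

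\begin{lemma}\label{lem:good}
The instance $I(\Gamma)$ has a stable matching if and only if $\Gamma$ has a good set of arcs.
\end{lemma}
\begin{proof}
Let $M$ be stable, and call a vertex \emph{served} if it has a listed partner. For an arc $(v,u)$, at least one of its two arc agents $q$ has $M(q)\neq u$. Since $(v,q,u)$ does not block,
\begin{equation}\label{eq:served}
M(v)\in Q_v\quad\text{or}\quad u\text{ is served.}
\end{equation}
We select one arc inside every triple of $M$ that contains a served vertex. Suppose first that the triple contains a vertex $v$ with $M(v)=q\in Q_v$. By Lemma~\ref{lem:guard} the triple is $(v,q,u)$, where $(v,u)$ is the arc of $q$, and we select this arc. Otherwise the partner of each served vertex of the triple is one of its in-neighbors. As $\Gamma$ has no directed cycle of length three, the triple has at most two served vertices, and if there are two then one is the partner of the other. Hence some arc $(M(u),u)$ contains all of them, and we select it. The selected arcs are disjoint, they cover all served vertices, and every $v$ with $M(v)\in Q_v$ is the tail of one of them. By~\eqref{eq:served} they form a good set.

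Conversely, let $F$ be good. For each $(v,u)\in F$ form a triple $(v,q,u)$ with one of its arc agents. For each guarded set $G$, put every remaining agent of $G$ in a triple with agents of $L_2$ and $L_1$. Then put every remaining agent of $L_2$ in a triple with agents of $L_4$ and $L_3$. Complete the matching arbitrarily.

No agent of $L_2$ prefers an agent of $L_4$ to its partner, and no agent of $G$ prefers an agent of $L_2$. It follows in turn that a blocking triple avoids $L_4$, $L_3$, $L_2$ and $L_1$. It cannot consist of three vertices, since they would form a directed cycle. So it is $(v,q,u)$ for an arc $(v,u)$ and one of its arc agents. Then $v$ is not the tail of an arc of $F$, and $u$ has an unlisted partner and so is not covered by $F$. This contradicts the choice of $F$.
\end{proof}

\begin{lemma}\label{lem:odd}
Let $z$ lie on a directed cycle of odd length whose other vertices meet no arcs outside the cycle. Then every good set covers $z$ by an arc outside the cycle.
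\end{lemma}
\begin{proof}
Otherwise the vertices of the cycle are covered only by arcs of the cycle. For each arc $(v,u)$ of the cycle, goodness then implies that $v$ or $u$ is the tail of a chosen arc, and disjointness implies that they are not both tails. So tails alternate with other vertices along an odd cycle, which is impossible.
\end{proof}

This is the familiar odd-cycle obstruction of the roommates problem~\cite{Gale}. A cycle of length nine also underlies the example of~\cite{Biro}.

\begin{proof}[Proof of Theorem~\ref{thm:three}]
The directed cycle of length nine is admissible and, by Lemma~\ref{lem:odd}, has no good set. By Lemma~\ref{lem:good} its instance has no stable matching. Each group contains $3$ vertices, $6$ arc agents and $7+8+9+10$ agents of the guards, so $n=43$.

Stability can be checked in polynomial time. For hardness we reduce from 3SAT. For every variable $x$ take vertices $x,\bar x,s_x,t_x$ and arcs
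\[
(s_x,x),\quad (s_x,\bar x),\quad (x,t_x),\quad (\bar x,t_x).
\]
Through each of $s_x$ and $t_x$ add a directed cycle of length nine with eight new vertices. For every clause $\ell_1\lor\ell_2\lor\ell_3$ take new vertices $r_1,r_2,u_1,u_2,u_3$, all six arcs $(r_i,u_j)$, and the three arcs $(\ell_j,u_j)$. Give label $2$ to the vertices $s_x$, label $1$ to the literals and the vertices $r_i$, and label $0$ to the vertices $t_x$ and $u_j$. These labels extend along the cycles of length nine, which are the only directed cycles. So the digraph is admissible.

Let $F$ be good. By Lemma~\ref{lem:odd}, $F$ joins one of $x,\bar x$ to $t_x$ and the other to $s_x$. Declare the first one true. A false literal $\ell_j$ is not a tail in $F$, so the corresponding $u_j$ is covered, necessarily by an arc from $r_1$ or $r_2$. Hence no clause has three false literals.

Conversely, given a satisfying assignment, join true literals to the vertices $t_x$ and false literals to the vertices $s_x$. Cover the eight new vertices of each cycle by four arcs. In each clause choose $j$ with $\ell_j$ true, and join $r_1,r_2$ to the two vertices $u_k$ with $k\neq j$. Only the chosen vertices $u_j$ remain uncovered, and all their in-neighbors are tails. So this set of arcs is good.
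\end{proof}

\section{One Approving Group}\label{sect:approval}

In this section the list of every dog is a single set, namely the men it approves. A dog is \emph{satisfied} if it approves its partner. Thus the dog of a blocking triple is unsatisfied and approves the man of that triple. In a triple $(a,b,c)$ of a matching we say that $a$ and $b$ are \emph{married} and that $b$ \emph{holds} $c$.

We reduce from the following problem. Given a tripartite graph $H$ with nonempty parts $X,Y,Z$ of equal size, decide whether its vertices can be partitioned into triangles. This is the pairwise consistent case of three-dimensional matching, and it is $\NP$-complete~\cite[Problem SP1]{Garey}.

The construction uses two gadgets. A \emph{link} for a man $u$ and a woman $v$ contains two dogs that $v$ can hold only by marrying $u$, unless the link consumes an extra unit of a common resource. A \emph{ring} is built from six links, and two rings together force a given dog of $H$ to be satisfied inside $H$. The whole instance has only two spare units of the resource. We therefore take three copies of everything, and one of them works as intended.

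\subsection{The Construction}

A \emph{cell} contains a copy of $H$. Each $x\in X$ is a man who lists his neighbors in $Y$ as one class. Each $y\in Y$ is a woman who lists her neighbors in $Z$ as one class. Each $z\in Z$ is a dog that approves its neighbors in $X$.

For every $z\in Z$ the cell contains two rings. A ring has men $u_0,u_1,u_2,u_*$ and women $v_0,v_1,v_2,v_*$. The dog $z$ additionally approves $u_0$ and $u_*$ in both of its rings. The six pairs $(u_i,v_i)$ and $(u_i,v_{i+1})$, $i\in\mathbb{Z}_3$, are called \emph{linked}. Each linked pair $(u,v)$ has its own set $D(u,v)$ of two dogs. The lists are
\[
\begin{array}{ll@{\qquad\quad}ll}
u_0: & (v_0,\ v_*,\ v_1), & v_0: & (D(u_2,v_0),\ D(u_0,v_0)),\\
u_1: & (v_1,\ v_2), & v_1: & (D(u_0,v_1),\ D(u_1,v_1)),\\
u_2: & (v_2,\ v_0), & v_2: & (D(u_1,v_2),\ z,\ D(u_2,v_2)),\\
u_*: & (v_2), & v_*: & (z).
\end{array}
\]

For every linked pair $(u,v)$ the cell contains a link. Write $D(u,v)=\{c,d\}$. The link has six women, namely $b_0,b_1$ and two sets $W_0,W_1$ of two women each. It has six men, namely $a_0,a_1$ and a man $m_w$ for each $w\in W_0\cup W_1$. Both $c$ and $d$ approve exactly $a_0$, $a_1$ and $u$. For $i\in\{0,1\}$ and $w\in W_i$ the lists are
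\[
a_i:\ (b_i,\ W_{1-i}),\qquad m_w:\ (w,\ b_i),\qquad b_i:\ (P,\ c),\qquad w:\ (d,\ P).
\]

Here $P$ is the \emph{pool}, a set of dogs common to the whole instance. We take three disjoint cells and let $\Lambda$ be their total number of links. The pool has $4\Lambda+1$ dogs, each of which approves exactly the $4\Lambda$ men of the form $m_w$. We call all agents introduced so far \emph{core agents}, and their lists so far \emph{core lists}.

Let $K$ be the set of core women. Add $|K|+1$ \emph{floor men}, each with the list $(K)$. Add \emph{floor dogs} $f_1,\dots,f_{|K|+2}$, each of which approves exactly the floor men. Append the singleton classes $f_1,\dots,f_{|K|+2}$, in this order, to the list of every core woman. Finally, guard the set of all core men. Then $L_1$ and $L_4$ consist of dogs, and their lists are single sets as required. Denote the resulting instance by $J(H)$.

\subsection{From a Stable Matching to a Partition}

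Throughout this subsection, $M$ is a stable matching of $J(H)$.

\begin{lemma}\label{lem:floor}
Every core woman holds a dog from her core list or a floor dog. At most one core woman holds a floor dog whil\end{lemma}
\begin{proof}
Some floor man $g$ is not married to a core woman, and some floor dog is unsatisfied. Let $f_j$ be the first unsatisfied floor dog. For a core woman $b$, the triple $(g,b,f_j)$ does not block. Hence $b$ holds a dog from her core list or one of $f_1,\dots,f_j$. The women who hold $f_1,\dots,f_{j-1}$ are married to floor men.
\end{proof}

Core dogs appro\emph{ve} only core men and lie outside $L_1\cup L_4$. So Lemmas~\ref{lem:guard} and~\ref{lem:floor} give the following fact.
\begin{equation}\label{eq:core}
\parbox{0.82\textwidth}{If a triple $(a,b,c)$ of $M$ contains a satisfied core dog, then $b$ is on the core list of $a$ and $c$ is on the core list of $b$.}
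\end{equation}

Call a core woman \emph{charged} if she holds a pool dog, or if she holds a floor dog and is married to a core man. By Lemma~\ref{lem:floor}, at most $4\Lambda+2$ women are charged. Moreover, an uncharged core woman who is married to a core man holds a dog from her core list outside $P$.

\begin{lemma}\label{lem:link}
Consider the link of a pair $(u,v)$.
\begin{enumerate}[(i)]
\item If both dogs of $D(u,v)$ are satisfied, then $u$ is married to $v$.
\item At least four of the six women of the link are charged.
\item If $v$ holds a dog of $D(u,v)$ and is not married to $u$, then at least five of them are charged.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix an unsatisfied pool dog $p$, which exists because $|P|>4\Lambda$. By~\eqref{eq:core}, if $c$ is satisfied then its triple is $(u,v,c)$ or some $(a_i,b_i,c)$. If $d$ is satisfied then its triple is $(u,v,d)$ or some $(a_{1-i},w,d)$ with $w\in W_i$. We make four observations.

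\begin{enumerate}[(a)]
\item \emph{Each $w\in W_0\cup W_1$ is charged or holds $d$.} Otherwise she holds a floor dog and is not married to $m_w$, so $(m_w,w,p)$ blocks.
\item \emph{If $c$ is unsatisfied, then each $b_i$ is charged or holds $c$.} Otherwise she holds a floor dog and is not married to $a_i$, so $(a_i,b_i,c)$ blocks.
\item \emph{If $d$ is unsatisfied, then each $a_i$ is married to $b_i$ or to a woman of $W_{1-i}$.} Otherwise $(a_i,w,d)$ blocks, where $w$ is a woman of $W_{1-i}$ who does not hold $d$.
\item \emph{If $a_{1-i}$ is married to $w\in W_i$, then $b_i$ is charged, or $b_i$ holds $c$ and $c$ is unsatisfied.} Indeed, $m_w$ is not married to $w$. If he is married to $b_i$, then she is charged or holds $c$, and $c$ does not approve $m_w$. If he is not, then she holds a pool dog, since otherwise $(m_w,b_i,p)$ blocks.
\end{enumerate}

Suppose that $c$ and $d$ are satisfied and that $u$ is not married to $v$. Then $M$ contains triples $(a_i,b_i,c)$ and $(a_{1-i},w,d)$ with $w\in W_i$. This contradicts (d) and proves (i).

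Next we claim that $b_0$ or $b_1$ is charged, unless $(u,v,d)\in M$. Suppose that neither is charged and that $(u,v,d)\notin M$. They cannot both hold $c$, so $c$ is satisfied by (b). By (d), neither $a_0$ nor $a_1$ is married to a woman of $W_0\cup W_1$ on his list. Hence $d$ is unsatisfied, and by (c) each $a_i$ is married to $b_i$. One of $b_0,b_1$ does not hold $c$, and she is charged. This contradiction proves the claim.

If no woman of $W_0\cup W_1$ holds $d$, then these four women are charged by (a). Otherwise three of them are charged, and the claim gives a fourth. This proves (ii).

For (iii), if $v$ holds $d$, then (a) gives four charged women and the claim gives a fifth. If $v$ holds $c$, then $c$ is unsatisfied, so (b) gives two charged women and (a) gives at least three more.
\end{proof}

By Lemma~\ref{lem:link}(ii), the links account for at least $4\Lambda$ of the at most $4\Lambda+2$ charged women. Hence one of the three cells has exactly four charged women in each link and no other charged women. Fix such a cell. Its rings have the following properties, where $(u,v)$ is any linked pair.
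\begin{enumerate}[(R1)]
\item A woman of a ring who is married to a core man holds a dog from her core list.
\item If $v$ holds a dog of $D(u,v)$, then she is married to $u$.
\item If $u$ prefers $v$ to his partner, then $v$ holds a dog at least as good for her as those of $D(u,v)$.
\item Each $u_i$, $i\in\mathbb{Z}_3$, is married to a woman on his core list.
\end{enumerate}
Property (R1) holds because the women of the rings are uncharged, and (R2) is Lemma~\ref{lem:link}(iii). In (R3), some dog of $D(u,v)$ is unsatisfied by Lemma~\ref{lem:link}(i), and it must not form a blocking triple with $u$ and $v$. If (R4) failed, then $u_i$ would prefer $v_{i+1}$, whose first class is $D(u_i,v_{i+1})$. By (R3) and (R2) she would be married to him.

\begin{lemma}\label{lem:ring}
In the chosen cell, every $z\in Z$ has a partner in $X$ whom it approves.
\end{lemma}
\begin{proof}
Suppose not. By~\eqref{eq:core} there are three cases.

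\emph{Case 1: $(u_*,v_2,z)\in M$ for one of the rings of $z$.} By (R4), $u_1$ is married to $v_1$ and $u_2$ to $v_0$, and hence $u_0$ to $v_*$. By (R1), $v_*$ holds $z$, a contradiction.

\emph{Case 2: $(u_0,v_*,z)\in M$ for one of the rings of $z$.} Now $u_0$ prefers $v_0$, so by (R3) and (R2) she is married to $u_2$. Then $u_2$ prefers $v_2$. She does not hold $z$, so in the same way she is married to $u_1$. Then $u_1$ prefers $v_1$, so she is married to $u_0$ or $u_1$, a contradiction.

\emph{Case 3: $z$ is unsatisfied.} Consider a ring of $z$ none of whose women holds $z$. By (R1), $v_*$ is not married to $u_0$. She prefers $z$ to her dog, and $(u_0,v_*,z)$ does not block, so $u_0$ is married to $v_0$. By (R4), $u_2$ is married to $v_2$, and by (R1) and (R2) she holds a dog of $D(u_2,v_2)$. But then $(u_*,v_2,z)$ blocks.
\end{proof}

By Lemma~\ref{lem:ring} and~\eqref{eq:core}, the triples of $M$ that contain the dogs of $Z$ in the chosen cell are triangles of $H$. So they partition $H$.

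\subsection{From a Partition to a Stable Matching}

Fix an order of the women and an order of the dogs. Let $J^*(H)$ be obtained from $J(H)$ by breaking all ties of men and women according to these orders.

\begin{lemma}\label{lem:converse}
If $H$ has a partition into triangles, then $J^*(H)$ has a stable matching.
\end{lemma}
\begin{proof}
We build the matching in four steps.

First, in every cell use the triangles of the partition. In every ring form the triples $(u_i,v_i,d)$, $i\in\mathbb{Z}_3$, where $d\in D(u_i,v_i)$ is the second dog of the link. In every link form $(a_0,b_0,c)$ and marry each $m_w$ to $w$. If the dog $d$ of the link is already used, give pool dogs to these four couples. Otherwise give $d$ to one of them, marry $a_1$ to $b_1$, and give pool dogs to this couple and the other three. In total we use $4\Lambda$ pool dogs.

Second, marry the remaining core women to floor men and give them an initial segment of $f_1,f_2,\dots$.

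Third, let $k$ be the number of remaining core men. Marry them to the first $k$ women of $L_2$, and give these women the first $k$ dogs of $L_1$. Marry the other women of $L_2$ to men of $L_3$, and give them an initial segment of $L_4$.

Fourth, call the agents who are still unused \emph{leftover}. All leftover women are padding agents, so they have the same ranking. Repeatedly take their best remaining dog, a best remaining man for this dog, and the best remaining woman for this man. No triple of three leftover agents blocks the result, because its earliest chosen member has a partner at least as good as any who remained.

Suppose that $(a,b,c')$ blocks. Then $c'$ is unsatisfied and approves $a$, and $a$ does not have his first choice. The dogs of $Z$ and the dogs $c$ of the links are satisfied. The men approved by a pool dog, or by an unsatisfied dog $d$ of a link, all have their first choices. Padding dogs do not block. So $c'$ lies in $L_1$ or $L_4$, or is a floor dog.

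Every core man, core woman and woman of $L_2$ has a listed partner. If $c'\in L_1$, then $a$ is a core man, so he lists $b$. Core women do not list $c'$, so $b\in L_2$. As $a$ prefers $b$ to his partner, $b$ is among the first $k$ women of $L_2$. But these women prefer only satisfied dogs to their own, a contradiction.

If $c'$ lies in $L_4$ or is a floor dog, then it is leftover, and no core woman or woman of $L_2$ prefers it to her dog. So $b$ is a padding agent and is leftover. The man $a$ lies in $L_3$ or is a floor man. He prefers the unlisted woman $b$ to his partner, so he is leftover too. This is again a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:approval}]
In $J^*(H)$ men and women rank strictly and dogs have at most two classes. A stable matching of $J^*(H)$ is also stable in $J(H)$, and hence yields a partition of $H$ into triangles. Together with Lemma~\ref{lem:converse}, this shows that $J^*(H)$ has a stable matching if and only if $H$ has such a partition. The construction takes polynomial time. For a counterexample, let $H$ consist of three isolated vertices.
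\end{proof}

\section{Approximate Stability}\label{sect:approx}

\begin{proof}[Proof of Theorem~\ref{thm:utility}]
Let every agent approve the partners of utility greater than $1/2$, and apply Theorem~\ref{thm:two}. An agent who gains more than $1/2$ moves from a partner that it does not approve to one that it does. So the resulting matching is $1/2$-stable.

Now take an instance with at most three classes per agent, and give the classes the utilities $1$, $1/2$ and $0$ in order. Every strict improvement is worth at least $1/2$. So for $0\leq\eps<1/2$ the $\eps$-stable matchings are exactly the stable ones, and Theorem~\ref{thm:three} applies.
\end{proof}

For strict rankings we separate the three classes by agents who are unavailable. To keep them unavailable we use a version of the master-list gadget of~\cite{Lam} that tolerates small gains.

\begin{proof}[Proof of Theorem~\ref{thm:rank}]
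For the first statement, let every agent approve its first $\lceil n/2\rceil$ choices and apply Theorem~\ref{thm:two}. Two positions in the same class differ by less than $n/2$.

For the second, let $t=\lfloor(n-43)/8\rfloor$. Take the instance of size $43$ from Section~\ref{sect:three} and call its agents \emph{old}. Add $n-43\geq 8t$ \emph{spacers} to each group, numbered $1,2,\dots$. The spacers of a group share one strict ranking, which begins with the spacers of the next group in numerical order. An old agent ranks the first set of its list, then spacers $1,\dots,t$, then the second set of its list (if any), then spacers $t+1,\dots,2t$, and then everybody else. The order within each of these sets is arbitrary.

Suppose that for a matching $M$ no triple gains at least $t$ places per member. We claim that a spacer $v$ with number $j\leq 5t$ has as its partner a spacer with number less than $j+3t$. The first $j+t$ spacers of the group preceding $v$ have a common ranking and distinct partners. So one of them, say $q$, has a partner in position $j+t$ or later, and gains at least $t$ places by moving to $v$. Similarly, among the first $j+2t$ spacers of the group preceding $q$, some $p$ gains at least $t$ places by moving to $q$. Therefore $v$ gains fewer than $t$ places by moving to $p$. This means that $M(v)$ is in a position before $j+3t\leq 8t$, which proves the claim.

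Applying the claim twice, we see that a triple containing one of the first $2t$ spacers of a group consists of spacers only. So no old agent has such a spacer as its partner. Now regard the spacers as padding agents of the instance with three classes. By Lemmas~\ref{lem:good} and~\ref{lem:odd}, some triple of old agents blocks $M$ in that instance. Each of its members moves to a better class, and so passes $t$ spacers in its strict ranking. This is a contradiction.
\end{proof}

\section{Discussion}

We have answered Question~\ref{q:main} in two forms. If all agents are limited to $\ell$ classes, then existence is guaranteed for every $n$ exactly when $\ell\leq2$. If some groups are limited to two classes and the others are unrestricted, then it is guaranteed exactly when at least two groups are limited. In both forms, the decision problem is $\NP$-complete in all remaining cases.

We have not classified all triples of bounds on the numbers of classes. By Theorems~\ref{thm:two} and~\ref{thm:three}, the nontrivial cases that remain are those in which exactly one bound is two. Theorem~\ref{thm:approval} settles them when the other two bounds are large, but we do not know whether three classes for men and women and two for dogs guarantee a stable matching. It would also be interesting to know how many men each dog may approve before Remark~\ref{rem:gs} fails, and to find the right constant between $1/8$ and $1/2$ in Theorem~\ref{thm:rank}. We made no attempt to minimize the size of our instances, and they do not decide the case $n=6$ of the original problem.

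\section*{Correction}
The second sentence of Lemma~\ref{lem:floor} is cut off above. It should read: ``At most one core woman holds a floor dog while being married to a core man.'' This is the statement that its proof establishes and that is used afterwards.

\end{document}
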